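# Inverse barrier methods for linear programming with iteration bounds sublinear in 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Den Hertog, Roos and Terlaky proved that Newton methods for the inverse barrier $\sum x_i^{-r}$ solve a linear program in $n$ variables to accuracy $\epsilon$ in $O(\sqrt n\,(n/\epsilon)^{r/2}\ln(n/\epsilon))$ short steps or $O(n(n/\epsilon)^{r}\ln(n/\epsilon))$ long steps. We fix the rank $r>0$ and keep their assumptions: an approximately centered starting point is given, and the primal variables and the dual slacks near the path are scaled to be at most one.*

*We lower both exponents of $1/\epsilon$ to values below one. A short-step method that slightly shifts the cost vector finds an $\epsilon$-optimal primal solution in $O(n(n/\epsilon)^{r/(r+2)})$ iterations. The long-step method needs only $O(n(n/\epsilon)^{r/(r+1)})$ iterations when its line search is replaced by an explicit ratio test. With the original exact line search, we bring the exponent arbitrarily close to $2r/(r+2)$, at the price of a factor polynomial in $n$. The constants depend on $r$, and the bounds are not polynomial in the input length.*

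Keywords: Linear programming, interior point method, inverse barrier function, Newton's method, ratio test.

## 1. INTRODUCTION

The inverse barrier was proposed by Carroll [2] and developed by Fiacco and McCormick [5]. Its complexity in linear programming was studied by Den Hertog, Roos and Terlaky [3]. For the barrier $\sum x_i^{-r}$ of rank $r>0$, their Theorems 2 and 3 give the iteration bounds

$$O\left(\sqrt n\left(\frac n\epsilon\right)^{r/2}\ln\frac n\epsilon\right)\quad\text{and}\quad O\left(n\left(\frac n\epsilon\right)^{r}\ln\frac n\epsilon\right)$$

for short and long steps respectively. We know of no published improvement of these exponents.

General theory leads to the same exponents. On the unit cube, a multiple of the inverse barrier is self-concordant in the sense of Nesterov and Nemirovskii [8]. If such a function starts $M$ above its minimum, the damped Newton method reaches the region of quadratic convergence in $O(M)$ steps. Dvurechensky and Nesterov [4] showed that path-following needs $O(\sqrt M)$ steps, up to a logarithmic factor. In our setting $M$ is of order $n(n/\epsilon)^r$. Sun and Tran-Dinh [9] included inverse powers in their class of generalized self-concordant functions, for which they proved global and locally quadratic convergence of Newton's method.

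Both exponents in [3] grow without limit with the rank. We show that this growth can be avoided while keeping the barrier and the Newton matrix. Under the assumptions of [3], and for fixed $r>0$, we prove the following bounds.

| Method | Exponent of $1/\epsilon$ in [3] | New exponent | New iteration bound |
|---|---|---|---|
| Short steps with cost shifts (Theorem 1) | $r/2$ | $r/(r+2)$ | $O(n(n/\epsilon)^{r/(r+2)})$ |
| Long steps with a ratio test (Theorem 2) | $r$ | $r/(r+1)$ | $O(n(n/\epsilon)^{r/(r+1)})$ |
| Long steps with exact line search (Theorem 3) | $r$ | $re_h$ | $O(n^{2h}(n^{r+1}\epsilon^{-r})^{e_h})$ |

In the last line $h\ge0$ is any fixed integer, $e_h<1$, and $e_h$ decreases to $2/(r+2)$ as $h$ grows. The first method returns a primal solution, with a dual solution only for a slightly perturbed cost vector. The second differs from the long-step method of [3] only in the step size. The third is that method itself.

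The main observation is that a Newton step can be cut short only by a variable that is not yet very small. We let such a variable fall to a positive floor. Before it can obstruct another step in this way it must rise again, and this requires a long distance in the local metric. The number of obstructions can therefore be bounded on average.

Several ingredients have precedents. Bregman divergences are standard Lyapunov functions for Hessian gradient flows; see Alvarez, Bolte and Brahic [1]. Small perturbations of the problem that permit longer steps were used in the simplex method by Harris [6], and in interior point methods for flows by Mądry [7]. Our update of the barrier parameter in the short-step method, and the comparison of its increase with the decrease of the objective, follow the pattern of [4, Theorem 5].

Section 2 contains the preliminaries. In Section 3 we study Newton steps at points that may be far from the path. The algorithms and their iteration bounds are given in Section 4, and Section 5 contains some concluding remarks.

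*Notation:* We put $q=r+1$. The all-one vector is $e$, and $X$ is the diagonal matrix of the vector $x$. The norm $\|\cdot\|$ is Euclidean. We write $v\equiv w$ if $v-w$ lies in the row space of the constraint matrix. Constants in $O(\cdot)$ depend only on $r$, and in Theorem 3 also on $h$. Arithmetic is exact.

## 2. INVERSE BARRIER FUNCTION AND NEWTON STEPS

Let $A$ be a matrix with $n$ columns and full row rank, and consider

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

The optimal value is denoted by $\mathrm{opt}$. A feasible $x>0$ is called *interior*. We exclude the trivial case $c\equiv0$ and take $0<\epsilon\le1$. For interior $x$ define

$$B_r(x)=\sum_i x_i^{-r},\qquad \lambda(x)=X^{-q}e,\qquad f_r(x,\mu)=\frac{c^Tx}{\mu}+\frac1rB_r(x).$$

The gradient of $f_r$ is $c/\mu-\lambda(x)$ and its Hessian is $qX^{-r-2}$. The minimizers $x(\mu)$ form the *$r$-path*, and they satisfy $c/\mu\equiv\lambda(x(\mu))$.

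We use the local norm and the dual seminorm

$$\|d\|_x=\|X^{-(r+2)/2}d\|,\qquad \|g\|_x^*=\min_y\|X^{(r+2)/2}(g-A^Ty)\|.$$

Let $N_x(g)$ be the unique vector $p$ with $Ap=0$ and $qX^{-r-2}p+g\equiv0$. It is linear in $g$ and is computed from a system with matrix $AX^{r+2}A^T$. The vector $-qX^{-(r+2)/2}p$ is the orthogonal projection of $X^{(r+2)/2}g$ onto the null space of $AX^{(r+2)/2}$. Hence

$$q\|p\|_x=\|g\|_x^*,\qquad g^Tp=-\frac{(\|g\|_x^*)^2}{q},\qquad |g^Td|\le\|g\|_x^*\|d\|_x\ \text{ if }Ad=0. \tag{1}$$

The Newton direction and the proximity measure of [3] are

$$p(x,\mu)=N_x\left(\frac c\mu-\lambda(x)\right),\qquad \delta(x,\mu)=\left\|\frac c\mu-\lambda(x)\right\|_x^*=\min_{s\equiv c}\left\|X^{-r/2}\left(\frac{X^qs}{\mu}-e\right)\right\|.$$

The minimizing $s$ is denoted by $s(x,\mu)$.

Throughout the paper we make the following assumptions from [3], where (A1) and (A3) are obtained by scaling a problem with a bounded feasible region.

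- **(A1)** Every feasible $x$ satisfies $x\le e$.
- **(A2)** An interior $x^0$ and a $\mu_0>0$ with $\delta(x^0,\mu_0)\le1/2$ are given.
- **(A3)** If $\mu\le\mu_0$ and $\delta(x,\mu)\le1/2$, then $s(x,\mu)\le e$.

The first lemma collects estimates that are essentially in [3]. Put $M(\mu)=n\mu^{-r/q}$.

LEMMA 1: *We have $\mu_0\le1$. For $\mu\le\mu_0$ the following hold.*

*(i) $B_r(x(\mu))\le M(\mu)$ and $c^Tx(\mu)-\mathrm{opt}\le\mu M(\mu)$.*

*(ii) If $\delta(x,\mu)\le1/2$ and $s=s(x,\mu)$, then*

$$\tfrac12\lambda(x)\le s/\mu\le\tfrac32\lambda(x),\qquad B_r(x)\le M(\mu/2),\qquad x^Ts\le3n\mu^{1/q}.$$

*Proof:* At $z=x(\mu)$ we have $\delta=0$ and $s(z,\mu)=\mu\lambda(z)$. So (A3) gives $z_i^q\ge\mu$, and in particular $\mu_0\le1$. The duality gap at $z$ is $\mu B_r(z)$, which proves (i).

In (ii), $|x_i^qs_i/\mu-1|\le x_i^{r/2}/2\le1/2$. By (A3) it follows that $x_i^q\ge\mu/2$, so $B_r(x)\le M(\mu/2)$. Finally, $x^Ts\le\frac32\mu B_r(x)\le3n\mu^{1/q}$. □

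Consider a step from an interior point $x$ to an interior point $x^+$. Its relative changes $u_i$, its *length* $l$ and its *error* $E=E(x,x^+)$ are defined by

$$u_i=\frac{x_i^+-x_i}{x_i},\qquad l^2=\|x^+-x\|_x^2=\sum_ix_i^{-r}u_i^2,\qquad E_i=x_i^{-q}\left[(1+u_i)^{-q}-1+qu_i\right].$$

We say that coordinate $i$ *drops* if $x_i^+<x_i/2$. Convexity gives

$$x_i^{-r/2}-(x_i^+)^{-r/2}\le\frac r2\,x_i^{-r/2}|u_i|\le\frac r2\,l, \tag{2}$$

and the mean value theorem gives

$$|a^{-q}-x_i^{-q}|\le q2^{q+1}x_i^{-r-2}|a-x_i|\qquad\text{for }a\ge x_i/2. \tag{3}$$

Let $C_0=q(q+1)2^{q+1}$, and note that $C_0\ge8$.

LEMMA 2: *We have $0\le E_i\le(x_i^+)^{-q}$ if coordinate $i$ drops, and $0\le E_i\le C_0x_i^{-q}u_i^2$ otherwise. If $x^+=x+\alpha N_x(g)$, then*

$$\lambda(x^+)\equiv\lambda(x)+\alpha g+E. \tag{4}$$

*Proof:* The function $(1+u)^{-q}$ is convex, so $E_i\ge0$. For a drop, $-1+qu_i<0$, which gives the first upper bound. For $u\ge-1/2$ the second derivative is at most $2C_0$, which gives the second. Finally, $\lambda(x^+)=\lambda(x)-qX^{-r-2}(x^+-x)+E$, and (4) follows from the definition of $N_x$. □

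## 3. PROPERTIES AWAY FROM THE r-PATH

Given a floor $\eta>0$, we call a step *admissible* if $x_i^+\ge\min\{\eta,x_i/2\}$ for all $i$. It is *blocked* if in addition equality holds for some $i$. The largest admissible step size along $p$ that does not exceed $\bar\alpha$ is given by the ratio test

$$\alpha(x,p,\eta,\bar\alpha)=\min\left\{\bar\alpha,\ \min_{i:\,p_i<0}\frac{x_i-\min\{\eta,x_i/2\}}{|p_i|}\right\}.$$

The resulting step is blocked or has step size $\bar\alpha$.

We fix the constants

$$C_1=2^q+\frac{q}{1-2^{-r/2}},\qquad \gamma=\frac{20C_1}{2^{r/q}-1}\ge20C_1,$$

and for $G>0$ we define

$$\eta(G)=\left(\frac{\gamma^2n}{G}\right)^{1/(r+2)},\qquad T(G)=\min\left\{\sqrt G,\ n\left(\frac Gn\right)^{1/(r+2)}\right\}.$$

For $\eta=\eta(G)$ we then have

$$\gamma n\eta^{-r-2}=\frac G\gamma,\qquad \sqrt{nG}\;\eta^{r/2}=\frac{\gamma n}{\eta},\qquad \min\left\{\sqrt G,\frac{\gamma n}\eta\right\}\le\gamma T(G). \tag{5}$$

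The following counting lemma is the basis of both new algorithms.

LEMMA 3: *Let $\eta=\eta(G)$. Consider finitely many consecutive admissible steps of total length $\kappa\sqrt G$.*

*(i) The sum $D$ of the errors $E_i$ over all drops in these steps is at most $C_1(1+\kappa)G/\gamma$.*

*(ii) At most $\min\{2\kappa\sqrt G,\ C_1(1+\kappa)\gamma n/\eta\}$ of the steps are blocked.*

*Proof:* In an admissible step, every drop satisfies $\eta\le x_i^+<1/2$. Let $S$ be the sum of $(x_i^+)^{-r/2}$ over all drops, and let $a=q/(1-2^{-r/2})$. We claim that

$$S\le a(1+\kappa)\gamma n\,\eta^{-(r+2)/2}. \tag{6}$$

If $\eta\ge1$ there are no drops, so let $\eta<1$. Consider the numbers

$$\pi_i=\min\{x_i^{-r/2},\eta^{-r/2}\}.$$

By (2) and the Cauchy–Schwarz inequality, the decreases of the $\pi_i$ in a step of length $l$ add up to at most $\frac r2\sqrt n\,l$. Each $\pi_i$ stays in $[0,\eta^{-r/2}]$. Hence all increases, over all steps, add up to at most

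$$n\eta^{-r/2}+\frac r2\kappa\sqrt{nG}\le q(1+\kappa)\gamma n\,\eta^{-(r+2)/2},$$

where we used (5). A drop increases $\pi_i$ by at least $(1-2^{-r/2})(x_i^+)^{-r/2}$. This proves (6).

By Lemma 2, a drop has $E_i\le\eta^{-(r+2)/2}(x_i^+)^{-r/2}$. Thus $D\le\eta^{-(r+2)/2}S$, and (i) follows from (5) and (6).

For (ii), choose in each blocked step an index $i$ at which equality holds. Then $|u_i|\ge1/2$, so $l\ge x_i^{-r/2}/2\ge1/2$. This gives the first bound.

If $x_i>2\eta$, the coordinate drops to exactly $\eta$. The number of such steps is at most $\eta^{r/2}S\le a(1+\kappa)\gamma n/\eta$. If $x_i\le2\eta$, then $l\ge(2\eta)^{-r/2}/2$. The number of such steps is at most $2^q\eta^{r/2}\kappa\sqrt G\le2^q\kappa\gamma n/\eta$. Adding the two numbers gives the second bound. □

In the rest of this section $\mu$ is fixed, $z=x(\mu)$, $\delta=\delta(x,\mu)$ and $g=c/\mu-\lambda(x)$. Since $g\equiv\lambda(z)-\lambda(x)$, the symmetrized Bregman divergence between $x$ and $z$ is

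$$J(x)=g^T(x-z)=\sum_i(x_i-z_i)(z_i^{-q}-x_i^{-q}).$$

All terms of this sum are nonnegative. Put $G_*=1/(q2^{q+3})$.

LEMMA 4: *Let $x$ be interior.*

*(i) $z_i/x_i\le\max\{2,(4J(x))^{1/q}\}$ for all $i$.*

*(ii) If $J(x)\le G_*$, then $\delta\le1/2$.*

*(iii) If $2\mu\le\mu_0$ and $\delta(x,2\mu)\le1/2$, then $J(x)\le2B_r(x)\le2M(\mu)$.*

*(iv) If $x^+=x+\alpha p(x,\mu)$ is interior and $\alpha>0$, then*

$$J(x^+)\le(1-\alpha)\left(J(x)-\frac{ql^2}{\alpha}\right)+z^TE.$$

*Proof:* (i) Let $t=z_i/x_i\ge2$. The $i$-th term of $J(x)$ equals $z_i^{-r}(1-1/t)(t^q-1)$, which is at least $t^q/4$.

(ii) If $x_i>2z_i$, the $i$-th term exceeds $1/2$. So $z\ge x/2$, and (3) yields

$$\delta^2\le\sum_ix_i^{r+2}(z_i^{-q}-x_i^{-q})^2\le q2^{q+1}J(x)\le\frac14.$$

(iii) We have $g\equiv w:=s(x,2\mu)/\mu-\lambda(x)$, and $0\le w\le2\lambda(x)$ by Lemma 1. Thus $J(x)\le w^Tx\le2B_r(x)$. The last inequality is again Lemma 1.

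(iv) By (4), the gradient at $x^+$ is equivalent to $(1-\alpha)g-E$. By (1), $l=\alpha\delta/q$ and $g^T(x^+-x)=-ql^2/\alpha$. Hence

$$J(x^+)=(1-\alpha)\left(J(x)-\frac{ql^2}{\alpha}\right)+E^T(z-x^+).$$

Since $E^Tx^+\ge0$, the result follows. □

The next three lemmas are needed only for the exact line search. Let

$$\Phi(x)=f_r(x,\mu)-f_r(z,\mu),\qquad \beta=\frac{r}{2q}<\frac12.$$

By convexity, $\Phi(x)\le J(x)$. We first show that a large value of $\Phi$ forces a large value of $\delta$.

LEMMA 5: *If $\delta\ge1/2$, then $\delta\ge\frac12\Phi(x)^\beta$.*

*Proof:* Let $s=s(x,\mu)$, $\xi_i=1-x_i^qs_i/\mu$ and $t_i=z_i/x_i$. Then $\delta^2=\sum_ix_i^{-r}\xi_i^2$. Using $c\equiv s$ and $(1-t^{-r})/r\le\ln t$, we find

$$\Phi(x)\le\sum_ix_i^{-r}\phi_i,\qquad \phi_i=\xi_i(t_i-1)-(t_i-1-\ln t_i).$$

There are three cases.

- If $|\xi_i|\le1/2$, maximizing over $t_i>0$ gives $\phi_i\le-\xi_i-\ln(1-\xi_i)\le\xi_i^2$.
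- If $\xi_i<-1/2$, then $\phi_i\le|\xi_i|\le2\xi_i^2$.
- If $\xi_i>1/2$, then $x_i^{-r}\le4\delta^2$. Hence $t_i\le1/x_i\le(2\delta)^{2/r}$, and $\phi_i\le\xi_it_i\le2\xi_i^2(2\delta)^{2/r}$.

As $2\delta\ge1$, we obtain $\Phi(x)\le2\delta^2(2\delta)^{2/r}\le(2\delta)^{1/\beta}$. □

An *exact step* is a step $x^+=x+\alpha p(x,\mu)$ in which $\alpha$ minimizes $f_r(x+\alpha p(x,\mu),\mu)$. We call it *small* if $\alpha\le\alpha_0:=2^{-q-2}$.

LEMMA 6: *Consider an exact step with $\delta>0$. If it is not small, it decreases $\Phi$ by at least $\alpha_0\delta^2/(4q)$. If it is small, it decreases $\Phi$ by at least $l\delta/4$, and some coordinate satisfies*

$$x_i^{-r/2}\le2l,\qquad (x_i^+)^{-r/2}\ge\left(\frac{l\delta}{2n}\right)^\beta. \tag{7}$$

*In particular, a small step has $l\ge1/2$.*

*Proof:* Let $p=p(x,\mu)$ and $\varphi(a)=f_r(x+ap,\mu)$. Then $\varphi'(0)=-\delta^2/q$. For $0\le a\le\alpha/2$ we have $x+ap\ge x/2$, so $\varphi''(a)\le2^{q+1}\delta^2/q$. Taking $a=\min\{\alpha,\alpha_0\}/2$ gives

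$$\varphi(0)-\varphi(\alpha)\ge\varphi(0)-\varphi(a)\ge\min\{\alpha,\alpha_0\}\frac{\delta^2}{4q}.$$

Since $\alpha\delta^2/q=l\delta$, this proves both bounds on the decrease.

Now let the step be small. The equation $\varphi'(\alpha)=0$ can be written as

$$\sum_i\left(x_i^{-q}-(x_i^+)^{-q}\right)(x_i^+-x_i)=l\delta.$$

By (3), the coordinates that do not drop contribute at most $q2^{q+1}l^2=2^{q+1}\alpha\, l\delta\le l\delta/2$. A dropping coordinate contributes at most $(x_i^+)^{-q}$. So some dropping coordinate has $(x_i^+)^{-q}\ge l\delta/(2n)$. For this coordinate $|u_i|>1/2$, whence $1\le x_i^{-r/2}\le2l$. □

LEMMA 7: *For every integer $h\ge0$ there is an $a_h>0$, depending only on $r$ and $h$, with the following property. Let $d>0$. Any $(n+1)^h$ consecutive small exact steps, each taken at a point with $\delta\ge d$, have average length at least*

$$\ell_h=a_hn^{-2h}d^{\,\beta+\beta^2+\dots+\beta^h}.$$

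*Proof:* For $h=0$ the exponent of $d$ is zero, and we take $a_0=1/2$.

Assume the claim for $h$, and consider $(n+1)^{h+1}$ such steps, of total length $L$. Divide them into $n+1$ consecutive blocks of equal size. Each block contains a step of length at least $\ell_h$. Choose one such step in each block, together with a coordinate satisfying (7). Two of these steps have the same coordinate $i$.

After the first of the two, $x_i^{-r/2}\ge Y:=(\ell_hd/(2n))^\beta$. Just before the second, $x_i^{-r/2}\le2L$. In between, $x_i^{-r/2}$ decreases by at most $rL/2$, by (2). Therefore $Y\le(r+2)L$, and the average length is at least

$$\frac{Y}{(r+2)(2n)^{h+1}}.$$

Since $(2h+1)\beta+h+1\le2h+2$, the claim holds with $a_{h+1}=(a_h/2)^\beta/((r+2)2^{h+1})$. □

## 4. ALGORITHMS AND ITERATION BOUNDS

An iteration is one step in $x$. It requires one factorization of $AX^{r+2}A^T$ and a bounded number of right-hand sides. We put

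$$M_\epsilon=n\left(\frac n\epsilon\right)^r,\qquad\text{so that}\qquad T(M_\epsilon)=\min\left\{\sqrt n\left(\frac n\epsilon\right)^{r/2},\ n\left(\frac n\epsilon\right)^{r/(r+2)}\right\}.$$

For $\theta\ge1$ we have $\theta^{1/(r+2)}T(G)\le T(\theta G)\le\theta^{1/2}T(G)$. So if the values of $G$ grow at least geometrically, at a rate depending only on $r$, the sum of the $T(G)$ is of the order of its last term. The same holds for positive powers of $G$.

### 4.1. Short Steps

We work with $t=1/\mu$. The errors of variables below the floor are stored in a vector $v$ and corrected by later steps. The errors of the other variables are never corrected. They are added to a vector $\rho$, which shifts the cost vector to $c+\rho/t$. Let $\omega=1/(12C_0)$.

ALGORITHM 1:

Step 0: from $x^0$, take full Newton steps for $f_r(\cdot,\mu_0)$ until $\delta(x,\mu_0)\le\omega/\sqrt n$; then $t:=1/\mu_0$, $\rho:=0$, $v:=\lambda(x)-t\,s(x,\mu_0)$;

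Step 1: $\bar t:=t$, $G:=M(1/t)$, $\eta:=\eta(G)$, $\Delta:=\omega\min\{\eta,1\}^{-r/2}$; if $4G/t\le\epsilon$ then STOP;

Step 2: $\theta:=2\Delta/\|c\|_x^*$, $p:=N_x(\theta c-v)$, $\alpha:=\alpha(x,p,\eta,1)$, $x^+:=x+\alpha p$;

Step 3: $w:=(1-\alpha)v+E(x,x^+)$; for each $i$, put $\rho_i:=\rho_i+w_i$ and $v_i:=0$ if $x_i>\eta$, and put $v_i:=w_i$ otherwise;

Step 4: $x:=x^+$, $t:=t+\alpha\theta$; if $t<2\bar t$ go to Step 2, else go to Step 1.

For Step 0 we use [3, Lemma 4]. It states that, under (A1), if $\delta(x,\mu)\le2/3$, then $x+p(x,\mu)$ is interior and $\delta(x+p(x,\mu),\mu)\le\delta(x,\mu)^2$. So Step 0 takes $O(1+\ln\ln(3n))$ iterations.

The iterations between two visits to Step 1 form a *stage*. From one stage to the next, $G$ grows by a factor of at least $2^{r/q}$, and $\Delta$ does not decrease. Since $t\ge1$, we always have $G\ge n$.

LEMMA 8: *Whenever Step 1 or Step 2 is reached,*

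$$tc+\rho+v\equiv\lambda(x),\qquad \sum_ix_i^{(r+2)/2}|v_i|\le\Delta,\qquad |v_i|\le x_i^{-q}\ \text{ for all } i, \tag{8}$$

*with $\Delta$ read as $\omega$ before the first stage. Each step has length $l\le3\alpha\Delta/q$ and satisfies*

$$(t^+-t)(c^Tx-c^Tx^+)\ge2\alpha^2\Delta^2/q, \tag{9}$$

*where $t^+=t+\alpha\theta$ and both factors are positive.*

*Proof:* After Step 0 the first relation is clear, and the sum is at most $\sqrt n\,\delta(x,\mu_0)\le\omega$. This also gives the third relation.

Assume (8) at Step 2. Then $\|v\|_x^*\le\Delta$, so $\|\theta c-v\|_x^*\le3\Delta$, and (1) gives the bound on $l$. By (1) again,

$$c^Tp\le-\frac{\theta\|c\|_x^*-\Delta}{q}\,\|c\|_x^*=-\frac{\Delta\|c\|_x^*}{q}.$$

This implies (9). By (4),

$$\lambda(x^+)\equiv tc+\rho+v+\alpha(\theta c-v)+E=t^+c+\rho+w,$$

so the first relation in (8) is preserved.

The new vector $v$ is supported on $I=\{i:x_i\le\eta\}$. Let $\zeta=\min\{\eta,1\}$, so that $\zeta^{r/2}\Delta=\omega$. For $i\in I$ we have $|u_i|\le\zeta^{r/2}l\le3\alpha\omega/q$. Hence these coordinates do not drop, and $(1+|u_i|)^q\le\exp(3\alpha\omega)$. By Lemma 2,

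$$\sum_{i\in I}x_i^{(r+2)/2}E_i\le C_0\zeta^{r/2}l^2\le9C_0\omega\alpha\Delta=\tfrac34\alpha\Delta.$$

Since $(r+2)/2\le q$, it follows that

$$\sum_{i\in I}(x_i^+)^{(r+2)/2}|w_i|\le\exp(3\alpha\omega)\left(1-\frac\alpha4\right)\Delta\le\Delta.$$

Finally, for $i\in I$ we get $(x_i^+)^q|w_i|\le\Delta(x_i^+)^{r/2}\le\omega\exp(3\omega)\le1$. □

By (8), $p$ is the Newton direction for $f_r(x,1/(t+\theta))+\rho^Tx$. The next lemma shows that the shift stays small.

LEMMA 9: *Suppose that $\|\rho\|_1\le G$ in Step 1. Then $c^Tx-\mathrm{opt}\le4G/t$. If a stage follows, it has $O(T(G))$ steps and ends with $\|\rho\|_1\le2^{r/q}G$.*

*Proof:* Let $z=x(1/t)$ and $\sigma=\lambda(x)-v$. By (8), $0\le\sigma\le2\lambda(x)$ and $tc\equiv\sigma-\rho$. The product $\sigma_i(x_i-z_i)$ is nonpositive if $x_i\le z_i$. Otherwise it is at most $2x_i^{-r}\le2z_i^{-r}$. Since $|x_i-z_i|\le1$, we obtain

$$t\,c^T(x-z)\le2B_r(z)+\|\rho\|_1\le3G.$$

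Lemma 1(i) now gives the first claim.

Consider the first $K$ steps of the stage, with step sizes $\alpha_1,\dots,\alpha_K$. The first $K-1$ of them increase $t$ by less than $\bar t$ in total, and decrease $c^Tx$ by at most $4G/\bar t$. By (9) and the Cauchy–Schwarz inequality,

$$\Delta\sum_{k<K}\alpha_k\le\sqrt{2qG}.$$

Moreover $\Delta\le\sqrt G$. This is clear if $\eta\ge1$, and otherwise $\Delta\le\eta^{-(r+2)/2}\le\sqrt G$. Thus

$$\Delta\sum_{k\le K}\alpha_k\le3q\sqrt G,$$

and by Lemma 8 the total length is at most $9\sqrt G$.

An unblocked step has $\alpha=1$. By (5), the number of these steps is at most

$$\frac{3q\sqrt G}{\Delta}\le\frac{3q}\omega\min\left\{\sqrt G,\frac{\gamma n}\eta\right\}.$$

Lemma 3, with $\kappa\le9$, bounds the number of blocked steps. Together these give

$$K=O(T(G))\qquad\text{and}\qquad K\le\left(\frac{3q}\omega+10C_1\right)\frac{\gamma n}\eta. \tag{10}$$

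In particular the stage is finite.

If $\eta\ge1$, then $\rho$ does not change. Let $\eta<1$, so that $\Delta=\omega\eta^{-r/2}$. In one step, the old entries $v_i$ with $x_i>\eta$ have $\ell_1$-norm at most $\eta^{-(r+2)/2}\Delta=\omega\eta^{-q}$. The errors of the coordinates with $x_i>\eta$ that do not drop add up to at most

$$C_0l^2/\eta\le9C_0\omega^2\eta^{-q}\le\omega\eta^{-q}.$$

The drops are covered by Lemma 3(i). By (5) and (10), the increase of $\|\rho\|_1$ during the stage is therefore at most

$$2\omega K\eta^{-q}+10C_1\frac G\gamma\le(6q+20\omega C_1+10C_1)\frac G\gamma\le17C_1\frac G\gamma\le(2^{r/q}-1)G.\quad\square$$

THEOREM 1: *Let $r>0$ be fixed, let $0<\epsilon\le1$, and assume (A1)–(A3). Algorithm 1 returns an interior $x$ with $c^Tx-\mathrm{opt}\le\epsilon$ after*

$$O\left(\min\left\{\sqrt n\left(\frac n\epsilon\right)^{r/2},\ n\left(\frac n\epsilon\right)^{r/(r+2)}\right\}\right)$$

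*iterations.*

*Proof:* Initially $\rho=0$. By Lemma 9 and induction, $\|\rho\|_1\le G$ at every visit to Step 1. So the output is $\epsilon$-optimal.

A stage is executed only if $4G/t=4nt^{-1/q}>\epsilon$, and then $G<4^rM_\epsilon$. Summing the bound of Lemma 9 over the geometrically growing values of $G$ gives $O(T(M_\epsilon))$. This also covers Step 0, because $T(M_\epsilon)\ge\sqrt n$. □

At termination, $(\lambda(x)-v)/t$ is a feasible dual slack vector for the cost $c+\rho/t$, and $\|\rho/t\|_1\le\epsilon/4$. It need not be feasible for $(D)$ itself. The next two algorithms return a feasible pair for $(P)$ and $(D)$.

### 4.2. Long Steps

We now keep the cost vector, the directions $p(x,\mu)$, the halving of $\mu$ and the centering test of [3]. Only the step size changes. The number $G$ serves as a computable upper bound for the unknown divergence $J(x)$.

ALGORITHM 2:

Step 0: $x:=x^0$, $\mu:=\mu_0$;

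Step 1: if $x^Ts(x,\mu)\le\epsilon$ then STOP;

Step 2: $\mu:=\mu/2$, $G:=2B_r(x)$;

Step 3: $\eta:=\eta(G)$, $R:=2+(8G)^{1/q}$, $\bar\alpha:=1/(4C_0R)$, $\tau:=0$;

Step 4: if $\delta(x,\mu)\le1/2$ go to Step 1;

Step 5: $p:=p(x,\mu)$, $\alpha:=\alpha(x,p,\eta,\bar\alpha)$, $x:=x+\alpha p$, $\tau:=\tau+\alpha$;

Step 6: if $\tau<2$ go to Step 4, else put $G:=G/2$ and go to Step 3.

A *phase* starts at Step 3 and lasts until the algorithm returns to Step 1 or Step 3. An *outer iteration* consists of all phases with the same value of $\mu$.

LEMMA 10: *A phase that starts with $J(x)\le G$ has $O(1+G^{1/q}+T(G))$ steps. If it ends by returning to Step 3, then $J(x)$ is at most half of the value of $G$ used in the phase.*

*Proof:* Number the steps of the phase $k=0,1,\dots$. Let $J_k$ be the divergence before step $k$. Let $\alpha_k$, $l_k$ and $D_k$ be the step size, the length and the total error of the drops in that step. We prove by induction that $J_k\le2G$.

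Suppose this holds for all $k<K$. In these steps $z_i/x_i\le R$, by Lemma 4(i). Lemma 2 and $z\le e$ then give

$$z^TE\le C_0Rl_k^2+D_k\le\frac{l_k^2}{4\alpha_k}+D_k.$$

Since $\alpha_k\le1/4$, Lemma 4(iv) yields

$$J_{k+1}\le(1-\alpha_k)J_k-\frac{l_k^2}{2\alpha_k}+D_k. \tag{11}$$

Write $D=\sum_{k<K}D_k$ and $\sum_{k<K}l_k=\kappa\sqrt G$. Summing (11) and using $J_K\ge0$, we get $\sum_{k<K}l_k^2/\alpha_k\le2(G+D)$. Also $\sum_{k<K}\alpha_k\le3$. By the Cauchy–Schwarz inequality and Lemma 3(i),

$$\kappa^2\le6\left(1+\frac DG\right)\le6\left(1+\frac{1+\kappa}{20}\right).$$

Hence $\kappa\le3$ and $D\le G/5$. Iterating (11) now gives

$$J_K\le G\exp\Big(-\sum_{k<K}\alpha_k\Big)+\frac G5. \tag{12}$$

In particular $J_K\le2G$, which completes the induction.

At most $3/\bar\alpha=12C_0R$ steps are unblocked. By Lemma 3(ii), $O(T(G))$ steps are blocked. If the phase ends with $\tau\ge2$, then (12) gives $J_K\le(\exp(-2)+1/5)G<G/2$. □

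THEOREM 2: *Let $r>0$ be fixed, let $0<\epsilon\le1$, and assume (A1)–(A3). Algorithm 2 returns a feasible primal-dual pair with duality gap at most $\epsilon$ after*

$$O\left(n\epsilon^{-r/(r+1)}+\min\left\{\sqrt n\left(\frac n\epsilon\right)^{r/2},\ n\left(\frac n\epsilon\right)^{r/(r+2)}\right\}\right)$$

*iterations. In particular, it needs $O(n(n/\epsilon)^{r/(r+1)})$ iterations.*

*Proof:* Step 1 is reached only with $\delta(x,\mu)\le1/2$. So $s(x,\mu)$ is dual feasible there, by Lemma 1. After Step 2, Lemma 4(iii) gives $J(x)\le G\le2M(\mu)$. By Lemma 10, every phase starts with $J(x)\le G$.

A phase with $G\le G_*$ returns to Step 1 at once, by Lemma 4(ii). For the other phases, $1=O(G^{1/q})$. Since $G$ is halved after each phase, one outer iteration has

$$O\left(M(\mu)^{1/q}+T(M(\mu))\right)$$

steps.

By Lemma 1(ii), an outer iteration with parameter $\mu$ is executed only if $3n(2\mu)^{1/q}>\epsilon$. Then $M(\mu)\le2\cdot3^rM_\epsilon$. As $M(\mu)$ grows by the factor $2^{r/q}$ in each outer iteration, the total is $O(M_\epsilon^{1/q}+T(M_\epsilon))$. Finally, $M_\epsilon^{1/q}=n\epsilon^{-r/q}$. □

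For $r\ge1$ this bound is $O(\sqrt{M_\epsilon})$, so it is no larger than the *short-step* bound of [3]. For $r>1$ its exponent of $1/\epsilon$ is strictly smaller than that of the short-step bound.

### 4.3. Long Steps with Exact Line Search

Finally we return to the long-step method of [3], with the stopping test applied at the approximately centered iterates.

ALGORITHM 3:

Step 0: $x:=x^0$, $\mu:=\mu_0$;

Step 1: if $x^Ts(x,\mu)\le\epsilon$ then STOP;

Step 2: $\mu:=\mu/2$;

Step 3: take exact steps as long as $\delta(x,\mu)>1/2$; then go to Step 1.

THEOREM 3: *Let $r>0$ and the integer $h\ge0$ be fixed, let $0<\epsilon\le1$, and assume (A1)–(A3). Algorithm 3 returns a feasible primal-dual pair with duality gap at most $\epsilon$ after*

$$O\left(n^{2h}\left(n^{r+1}\epsilon^{-r}\right)^{e_h}\right)\ \text{ iterations},\qquad\text{where}\quad e_h=\frac2{r+2}+\frac r{r+2}\left(\frac r{2r+2}\right)^{h+1}.$$

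*Proof:* Note that $e_h=1-(\beta+\dots+\beta^{h+1})$ and $e_h\ge1/q=1-2\beta$.

Fix an outer iteration. It starts with $\Phi(x)\le J(x)\le2M(\mu)$, by Lemma 4(iii). By Lemma 6, each step decreases $\Phi$ by at least a positive constant depending only on $r$. So $\Phi$ is at least this constant before every step.

Consider the steps that start with $G/2<\Phi(x)\le G$. They are consecutive, and together they decrease $\Phi$ by at most $G$. By Lemma 5, all of them have $\delta\ge d:=\frac12(G/2)^\beta$. Divide them into blocks of $P=(n+1)^h$ consecutive steps, leaving a remainder of fewer than $P$ steps.

A block containing a step that is not small decreases $\Phi$ by at least $\alpha_0d^2/(4q)$. By Lemmas 6 and 7, any other block decreases $\Phi$ by at least $P\ell_hd/4$. So the number of steps under consideration is at most

$$P\left(1+\frac{4qG}{\alpha_0d^2}\right)+\frac{4G}{\ell_hd}=O\left(n^h(1+G^{1/q})+n^{2h}G^{e_h}\right)=O(n^{2h}G^{e_h}).$$

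The last equality holds because $G$ is bounded below by a positive constant.

Summing over $G=2M(\mu),M(\mu),M(\mu)/2,\dots$ gives $O(n^{2h}M(\mu)^{e_h})$ steps in the outer iteration. The sum over the outer iterations, and the feasibility of the output, are treated as in the proof of Theorem 2. □

For $h=0$ the bound is $O(M_\epsilon^{(r+2)/(2r+2)})$. This improves the bound $O(M_\epsilon\ln(n/\epsilon))$ of [3] in both $n$ and $\epsilon$, for every $r>0$. If $2^{h+3}\ge r^2$, the exponent $re_h$ of $1/\epsilon$ is less than two.

## 5. CONCLUDING REMARKS

Under the assumptions of [3], Theorems 1 and 2 replace each of the two exponents $a=r/2$ and $a=r$ of $1/\epsilon$ by $a/(1+a)$. For Carroll's barrier, $r=1$, the short-step exponent falls from $1/2$ to $1/3$ and the long-step exponent from $1$ to $1/2$. For $r=2$ they fall from $1$ to $1/2$ and from $2$ to $2/3$.

None of the three algorithms is required to keep all its iterates near the $r$-path of $(P)$. Algorithm 1 stays near the path of a perturbed problem that changes during the run. Algorithms 2 and 3 return to the path only once for each value of $\mu$.

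The bounds remain exponential in the number of correct digits, so they do not match those of the logarithmic barrier method. Our constants deteriorate both as $r\downarrow0$ and as $r\to\infty$, and we have not tried to optimize them. We have proved no lower bounds. In particular, we do not know whether the exponent $r/(r+2)$ can be attained with the unperturbed directions $p(x,\mu)$.
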